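# The Optimal Ratio for Stochastic Submodular Maximization with State-Dependent Costs under an Exact Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adaptive maximization of a monotone submodular function when each item's cost and contribution depend on a random state, and the budget may never be exceeded. To our knowledge, the best published ratio for this problem is $0.1967$. We obtain the optimal ratio $1-1/e-\varepsilon$ in time quasi-polynomial in the numbers of items and states and in the budget. The policy uses no extra budget and can also obey a fixed number of outer cardinality or knapsack constraints. The cost distributions are arbitrary. The one assumption is that an item's marginal utility never exceeds a constant multiple of its expectation. Without that assumption we obtain $1/2-\varepsilon$, for any fixed number of state-dependent budgets.

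## 1. Introduction

Fukunaga et al. (2019) introduced stochastic submodular maximization with state-dependent costs. Selecting an item reveals its state, which determines both its contribution and its cost. The total cost must respect a budget in every realization. Tang (2021) added an outer constraint on the selected set and gave a constant-factor policy.

With deterministic items the best achievable ratio is $1-1/e$. This paper asks whether state-dependent costs make that ratio unattainable. Let $n$ be the number of items, $B$ the number of states and $C$ the largest budget. We prove two results, both in time $\exp(\operatorname{polylog}(nBC))$ and both against the optimal fully adaptive policy.

* **Theorem 1** gives the ratio $1-1/e-\varepsilon$ for one state-dependent budget and a fixed number of outer knapsack constraints. It assumes that marginal utilities are at most $\kappa$ times their expectations, for an arbitrary constant $\kappa$. This ratio is optimal.
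* **Theorem 2** gives the ratio $1/2-\varepsilon$ for a fixed number of state-dependent budgets, with no assumption on the distributions.

Neither result needs the earlier assumption that better states cost more. The assumption of Theorem 1 restricts only the utilities, as Tang's three applications illustrate.

**Coupons.** It holds if each user redeems with probability at least $1/\kappa$.

**Crowd workers.** It holds if each worker attains her best quality grade with probability at least $1/\kappa$. Payments may be heavy-tailed and correlated with the grade.

**Recommendations.** It holds if each article is read with probability at least $1/\kappa$ and utility depends on the set of articles read. Reading times are unrestricted.

The difficulty lies in the exact budget. An item whose largest cost is $C-d$ can be selected only while at most $d$ has been spent. Every scale between $1$ and $C$ may therefore matter. Even a coarse description of an optimal policy is then a tree of logarithmic depth, which is too large to guess.

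We first round the costs so that the amount spent changes only polylogarithmically many times. We then build a *menu* of fractional bundles by letting an online learning algorithm respond to every short list of possible futures. A constant number of rounds of this construction suffices to run continuous greedy on the unknown optimal tree. Dynamic programming finds the best way to use the menu.

*Related works.* Fukunaga et al. (2019) obtain $(1-e^{-1/4})/2\approx0.11$. Tang (2021) loses a further factor determined by a contention resolution scheme for the outer constraint. Yang et al. (2022) obtain $(1-e^{-1/2})/2\approx0.1967$, also with a partition matroid. These algorithms are pseudo-polynomial, and hence faster than ours. The last two handle outer constraints that ours do not.

For additive rewards in the related model where overflow ends the process, Gupta et al. (2011) give a constant ratio and Ma (2018) gives $1/2-\varepsilon$. Bhalgat et al. (2011) and Li and Yuan (2013) give approximation schemes that enlarge the budget. The ratio $1-1/e$ is known for deterministic knapsacks (Sviridenko 2004, Kulik et al. 2013) and for random states under a matroid (Asadpour and Nazerzadeh 2016).

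Several of our ingredients are borrowed. Dyadic cost scales appear in Gupta et al. (2011) and Bansal and Nagarajan (2015). Cutting a policy into blocks is due to Bhalgat et al. (2011) and Li and Yuan (2013). Continuous greedy is due to Calinescu et al. (2011), and its time-varying weights follow Feldman (2021). Enumerating short samples follows Lipton et al. (2003). Theorem 2 combines an index rule in the style of Gittins (1979) with nested simulation as in Kearns et al. (2002).

## 2. Preliminaries and Problem Formulation

**Items, states and utility.** Each item $i\in I=[n]$ has a state $\Phi_i\in[B]$ with a known law $p_i$. The states are independent. The utility is a monotone submodular function $f$ on subsets of $I\times[B]$, with $f(\emptyset)=0$, given by a value oracle.

This covers the lattice model of Tang (2021). For a monotone lattice-submodular function $f_0$, take $f(A)=f_0(\bigvee_{(i,s)\in A}s\mathbf 1_i)-f_0(0)$. We write
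$$f(e\mid A)=f(A+e)-f(A),\qquad \mu_i(A)=\sum_s p_i(s)f((i,s)\mid A).$$

**Budgets and policies.** There are $D$ budgets, with integer capacities $C_1,\dots,C_D\le C$. In state $s$, item $i$ consumes an integer amount $c_{ik}(s)\ge0$ of budget $k$. Let
$$d_{ik}=C_k-\max_s c_{ik}(s).$$
A policy selects distinct items one at a time and observes their states. It is *feasible* if it selects $i$ only when it has spent at most $d_{ik}$ of each budget $k$. This is the requirement that no budget be exceeded in any realization. We discard items with some $d_{ik}<0$. Let $\mathrm{OPT}$ be the largest expected utility of a feasible policy.

An outer knapsack constraint is a budget whose costs do not depend on the state. Theorem 1 uses the following assumption.

**Assumption 1.** Budgets $2,\dots,D$ are state-independent. Moreover,
$$f((i,s)\mid A)\le\kappa\,\mu_i(A)$$
for every pair $(i,s)$ and every set $A$ of observations of other items, where $\kappa\ge1$.

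**Conventions.** Fix $D$, $\kappa$ and $\varepsilon$, where $1/\varepsilon\ge10$ is an integer. Put $\Lambda=2+\log_2(nBC)$. Hidden constants may depend on $D,\kappa,\varepsilon$, except that $O(\varepsilon)$ denotes an absolute multiple of $\varepsilon$. Running times omit a factor polynomial in the input length.

If a policy selects $i_t$ after observing $A_t$, its expected utility is $\mathbb E\sum_t\mu_{i_t}(A_t)$. The sum is at most $n\max_i\mu_i(\emptyset)$, so its expectation can be estimated by simulation. Also,
$$\max_i\mu_i(\emptyset)\le\mathrm{OPT}\le n\max_i\mu_i(\emptyset).$$
By trying $O(\log n)$ scalings and keeping the best resulting policy, we may assume that $1/2\le\mathrm{OPT}\le1$.

Interrupting a policy with probability $q$ then loses at most $qn$ in expectation. For a feasible policy the loss is at most $q$, because every continuation is itself feasible from the start.

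**Standard tools.** Besides the Chernoff and Azuma inequalities, we use three facts.

* **(F)** Let $M_t$ be a martingale with $M_0=0$, increments bounded by $1$ in absolute value, and predictable quadratic variation $V_t$. Then $\Pr[\exists t:|M_t|\ge\lambda,\ V_t\le v]\le2\exp(-\lambda^2/(2v+2\lambda/3))$ (Freedman 1975).
* **(S)** If $f'$ is monotone submodular and $w\ge0$ is additive, then $g(S)=\min_{T\subseteq S}\{f'(T)+w(S\setminus T)\}$ is monotone submodular and $g(e\mid S)\le w(e)$ (see Lovász 1983). It can be evaluated in polynomial time by submodular minimization (Grötschel et al. 1981).
* **(L)** Let $P$ be an explicit polytope in $\{v\in\mathbb R_+^N:\|v\|_1\le1\}$. Entropic mirror ascent is a deterministic polynomial-time algorithm for online linear optimization over $P$. For $m$ gain vectors in $[-1,1]^N$, its regret is $O(\sqrt{m\log(N+1)})$ (see Shalev-Shwartz 2012).

## 3. A Clock That Rarely Moves

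This section does not use Assumption 1. Set
$$J=\lceil\log_2(C+2)\rceil,\quad L=\lceil320\varepsilon^{-2}\ln(3DJn/\varepsilon)\rceil,\quad K=\varepsilon L/4,\quad H_0=DLJ.$$

A *clock* $z$ consists of a counter $N_k$ and a total $T_k$ for each budget, all initially zero. Its *scale* for budget $k$ is $b_k=2^{\lfloor N_k/L\rfloor}$.

A *charge* is an integer vector $a$ with $a_k\in\{0\}\cup[b_k,2^J]$ for each $k$. It adds $a_k$ to $T_k$, and increments $N_k$ if $a_k>0$. The clock expires when some $N_k$ reaches $LJ$. Hence there are at most $H_0$ nonzero charges.

The *rounded cost* $\hat c$ of a realized cost vector $c$ is formed independently in each coordinate. If $c_k\ge b_k$, then $\hat c_k=c_k$. Otherwise $\hat c_k=b_k$ with probability $c_k/b_k$, and $\hat c_k=0$ with the remaining probability. The *hazard* of item $i$ is $h_i(z)=\Pr[\hat c_i\ne0]$.

Item $i$ is *admissible* if the clock has not expired and
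$$T_k\le d_{ik}+K(b_k-1)\qquad\text{for all }k.$$

**Definition 1.** At each step, a *clock policy* either selects a new admissible item and applies a charge at least its rounded cost, or *idles* by applying a charge without selecting an item. It stops when the clock expires, or earlier.

**Lemma 1.**

(a) Run a feasible policy and charge its rounded costs. With probability at least $1-\varepsilon/n$, every item it selects is admissible.

(b) A clock policy of expected utility $V$ can be converted into a feasible policy of expected utility at least $(1-\varepsilon)V-\varepsilon$.

*Proof.* Fix a budget and omit its index. A *phase* is a maximal period in which $b$ is constant. No rounding error occurs when $b=1$.

In any later phase, consider the actual selections with $0<c<b$. Let $Z$ count those rounded upward, and let $S$ be the sum of their values $c/b$. Then $Z-S$ is a martingale with predictable quadratic variation at most $S$. Also $Z\le L$, since every upward rounding increments the counter. When $|Z-S|$ first exceeds $K/2$, we therefore have $S\le L+K/2+1\le2L$. By (F), this happens with probability at most $2e^{-\varepsilon^2L/320}$.

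Outside these events, the actual selections satisfy at all times
$$\Big|\sum c-\sum\hat c\Big|\le\frac K2(2+4+\dots+b)=K(b-1).\tag{1}$$

For (a), feasibility and (1) give $T\le d_i+K(b-1)$ before each selection. Expiry would imply a true cost of at least $(L-K)(2^J-1)>C$, which is impossible. A union bound over budgets and phases proves (a).

For (b), mark each item independently with probability $\varepsilon$. When the clock policy requests a marked item, do not select it, and give the policy a simulated state instead. The run of the clock policy is independent of the marks. By submodularity, the unmarked requests have expected utility at least $(1-\varepsilon)V$.

A completed phase contains $L$ nonzero charges. Except with probability $e^{-\varepsilon L/8}$, at least $\varepsilon L/2$ of them belong to idle steps or marked items. Over all completed phases, these charges total at least $2K(b-1)$. By (1), the true cost spent before an admissible request $i$ is then at most
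$$T-2K(b-1)+K(b-1)\le d_i.$$
All the exceptional events together have probability at most $3DJe^{-\varepsilon^2L/320}\le\varepsilon/n$. Finally, stop before any selection that would violate feasibility. This makes the policy feasible in every realization and loses at most $\varepsilon$. ∎

## 4. Continuous Optimization Phase

We now impose Assumption 1. Set
$$W=5\kappa/\varepsilon,\qquad R=\lceil W/\varepsilon^2\rceil,\qquad\delta=1/R,\qquad\eta=\frac{\varepsilon^2}{9WH_0}.$$
The construction has a parameter $\theta\in(0,\eta]$, which determines
$$H=\Big\lceil\frac{20\kappa H_0}{\varepsilon\theta}\Big\rceil,\qquad\zeta=\frac{\varepsilon}{2^DHW}.$$
A much smaller number $\theta'$ is fixed in (3) below. Let $\bar w=2\kappa\theta'$. Let $\mathcal W$ be the set of powers of two in $[\theta'/n,\bar w]$, which we call *caps*. Note that $|\mathcal W|=O(\Lambda)$ for every value of $\theta'$.

### 4.1. Bundles and the Planning Problem

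Fix a clock $z$. If an item has hazard less than $1$, its rounded cost in each state-independent budget $k$ lies in $\{0,b_k\}$. Group the nonzero charges of this form by their last $D-1$ coordinates. This gives at most $2^{D-1}$ *chains*, each ordered by the first coordinate. A *tail* is an upward-closed subset of one chain.

We will use a simple coupling fact. Suppose that $Y$ and $Y'$ take values in these chains or at $0$, and that $\Pr[Y\in U]\le\Pr[Y'\in U]$ for every tail $U$. Then they can be coupled so that $Y\le Y'$. To see this, give each chain its own subinterval of $[0,1]$, of length equal to its probability under $Y'$. Within that subinterval, list the outcomes of both variables in decreasing order.

A *profile* is a multiset $Q$ of at most $1/\zeta$ charges from the chains. A draw from $Q$ returns each member with probability $\zeta$, and otherwise returns $0$.

Let $P(z,Q)$ be the polytope of vectors $x\in\mathbb R_+^{I\times\mathcal W}$ that are supported on admissible items of hazard at most $\theta'$ and satisfy
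$$\sum_{i,w}w\,x(i,w)\le1,\qquad\sum_{i,w}x(i,w)\Pr[\hat c_i\in U]\le\zeta|Q\cap U|\quad\text{for every tail }U.\tag{2}$$
We call these vectors *bundles*, and write $x_i=\sum_wx(i,w)$.

Section 4.2 defines a finite set $\mathcal X_R$ of vectors. Given that set, we solve the following problem.

> **Planning problem P.** Starting from the zero clock, make at most $H$ moves, stopping if the clock expires. There are two kinds of move.
>
> * *Single move.* Name an admissible item not named in an earlier single move. Observe a state drawn from its law, and charge its rounded cost.
> * *Bundle move.* Choose a profile $Q$ and a bundle $x\in\mathcal X_R\cap P(z,Q)$. Observe a draw $Y$ from $Q$, and then choose a charge $a\ge Y$. The move *counts* if $a=0$.
>
> Let $M$ be the set of pairs observed in single moves, and let $X$ be the sum of the bundles in counted moves. Form a set $S$ by including each item not appearing in $M$ independently with probability $\min\{1,(1-\varepsilon)X_i\}$. The payoff is
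> $$\operatorname{pay}(M,X)=\mathbb E\,f\big(M\cup\{(i,\Phi_i):i\in S\}\big).$$
> Maximize the expected payoff.

The transition law of a bundle move depends on $Q$ but not on $x$. This will let us replace bundles without changing the rest of a strategy.

### 4.2. The Menu

We work with triples $(i,s,w)$, where $w$ is a cap. For a set $M$ of pairs and a set $S$ of triples, define
$$g_M(S)=\min_{T\subseteq S}\Big\{f\big(M\cup\operatorname{pairs}(T)\big)+\sum_{(i,s,w)\in S\setminus T}w\Big\}.$$
Let $Z(X)$ contain each triple independently with probability $1-e^{-X(i,w)p_i(s)}$, and put $G_M(X)=\mathbb E\,g_M(Z(X))$. Then
$$\frac{\partial G_M}{\partial X(i,w)}=\sum_sp_i(s)\,\mathbb E\,g_M\big((i,s,w)\mid Z(X)\big).$$
By (S), this derivative lies in $[0,w]$ and is nonincreasing in $X$.

The function $G_M$ allows repeated draws of an item, so we penalize overuse. Let $\rho$ vanish on $(-\infty,0]$ and have derivative $\min\{1,y/\varepsilon\}$ at $y\ge0$. For $t\ge0$, define
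$$X_i(v)=\sum_{w\ge v}X(i,w),\qquad\Pi_t(X)=\sum_i\int_0^\infty\rho\big(X_i(v)-t\big)\,dv.$$
The derivative of $\Pi_t$ in coordinate $(i,w)$ is $\int_0^w\rho'(X_i(v)-t)\,dv$. It lies in $[0,w]$ and is nondecreasing in $X$.

Put $\alpha_r=(1+\delta)^{r-1-R}$. For $r=1,\dots,R$, let
$$\Psi_{r,M}(X)=\alpha_rG_M(X)-\Pi_{(r-1)\delta}(X).$$
Each partial derivative of $\Psi_{r,M}$ is nonincreasing in $X$. The derivative in coordinate $(i,w)$ lies in $[-w,w]$.

In the coordinates $w\,x(i,w)$, fact (L) applies to $P(z,Q)$ and these gradients. Choose $m=O(H^2\Lambda)$ so that the average regret over $m$ steps is at most $\varepsilon/(2H)$.

We now define menus $\{0\}=\mathcal M_0\subseteq\dots\subseteq\mathcal M_R$. Let $\mathcal X_r$ consist of all vectors equal to $\delta$ times a sum of at most $HR$ members of $\mathcal M_r$, with repetition allowed. Round $r$ is as follows.

1. A *scenario* is either null or a pair $(M,X)$, where $M$ has at most $H$ pairs and $X\in\mathcal X_{r-1}$.
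2. A *request* $q$ consists of a clock $z$, a profile $Q$ and a list of fewer than $m$ scenarios.
3. Given an offset vector $X'$, run (L) on $P(z,Q)$ through this list. At iterate $x$, a scenario $(M,X)$ supplies the gain vector $\nabla\Psi_{r,M}(X+X'+\delta x)$. A null scenario supplies $0$. Let $\operatorname{Learn}_r(q,X')$ be the iterate after the list ends.
4. For every sequence $q_1,\dots,q_j$ of at most $H$ requests, compute successively
$$x^{(l)}=\operatorname{Learn}_r\Big(q_l,\ \delta\sum_{l'<l}x^{(l')}\Big).$$
Add all these vectors to $\mathcal M_{r-1}$ to obtain $\mathcal M_r$.

Gradients are estimated by sampling, with error at most $w\varepsilon/(4H)$ in coordinate $(i,w)$. Each estimate is stored and reused. We take enough samples that all estimates are accurate with probability at least $1-\varepsilon$, and we fix accurate estimates in the analysis.

**Lemma 2.** There is a number $\ell$ with $\Lambda\le\ell\le(\Lambda/\theta)^{O(1)}$, independent of $\theta'$, such that $e^\ell$ bounds both the size of the decision tree of P and the number of pairs $(M,X)$ with $|M|\le H$ and $X\in\mathcal X_R$.

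*Proof.* The numbers $H$, $m$ and $1/\zeta$ are polynomial in $\Lambda/\theta$. A clock, a profile and a set $M$ can each be described with polynomially many bits. Suppose that members of $\mathcal M_{r-1}$ have descriptions of $\ell_{r-1}\ge1$ bits. A member of $\mathcal M_r$ is specified by at most $H$ requests, and hence by $(\Lambda/\theta)^{O(1)}\ell_{r-1}$ bits. The lemma follows because $R$ is constant and P has depth $H$. ∎

We now fix
$$\theta'=c_0\,\zeta/\ell,\tag{3}$$
where $c_0=c_0(D,\kappa,\varepsilon)>0$ is a sufficiently small constant. In particular, $\theta'<\theta$, $\bar w\le\eta$ and $2H\bar w\le\varepsilon$.

Define $\theta_0=\eta$, and let $\theta_{j+1}$ be the value of $\theta'$ for $\theta=\theta_j$. For $j\le1/\varepsilon$, we have $1/\theta_j=\Lambda^{O(1)}$.

### 4.3. The Value of the Planning Problem

We first express an optimal policy as a strategy for P whose bundles need not come from the menu.

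**Lemma 3.** For some $j<1/\varepsilon$, the following holds with $\theta=\theta_j$. If the restriction $x\in\mathcal X_R$ is removed from P, there is a randomized strategy whose counted bundles sum to a vector $o$ with these properties.

(a) The vector $o$ is a $0$–$1$ vector with $o_i\le1$ for every $i$ and $\sum_{i,w}w\,o(i,w)\le W$.

(b) For every random $X\in\mathcal X_R$, however correlated with the play,
$$\mathbb E\big[G_M(X)+\langle o,\nabla G_M(X)\rangle\big]\ge\mathrm{OPT}-9\varepsilon.$$

*Proof.* **Truncation.** Run an optimal policy and charge its rounded costs. At step $t$, let $i_t$ be its item, $s_t$ the state and $h_t$ the hazard. Let $\Delta_t$ be the realized marginal utility and $\mu_t$ its conditional expectation. Stop before a step if its item is inadmissible, if the earlier $\mu_t$ sum to at least $1/\varepsilon$, or if the earlier $h_t$ sum to at least $H_0/\varepsilon$.

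We have $\mathbb E\sum\mu_t\le1$ and $\mathbb E\sum h_t\le H_0$. By Lemma 1(a) and Markov's inequality, each stopping rule applies with probability at most $\varepsilon$. The resulting *reference run* has expected utility at least $\mathrm{OPT}-3\varepsilon$. It always satisfies
$$\sum\mu_t\le1/\varepsilon+1,\qquad\sum h_t\le H_0/\varepsilon+1,\qquad\sum\Delta_t\le W.$$

**Separation of sizes.** The *size* of step $t$ is $\max\{h_t,\mu_t\}$. For some $j<1/\varepsilon$, the steps with size in $(\theta_{j+1},\theta_j]$ contribute at most $\varepsilon$ in expectation. Fix this $j$. Call a step *heavy* if its size exceeds $\theta$, *light* if its size is at most $\theta'$, and *medium* otherwise.

Let $V$ be the sum of $\Delta_t$ over the heavy and light steps. Then $\mathbb EV\ge\mathrm{OPT}-4\varepsilon$.

For a light step, let $w_t$ be the least power of two that is at least $\max\{\kappa\mu_t,\theta'/n\}$. For other steps put $w_t=0$. Light steps satisfy $w_t\in\mathcal W$ and $\Delta_t\le w_t$. Moreover, $\sum w_t\le W$.

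**Blocks.** We generate the reference run in blocks. A heavy step is a single move. Otherwise, we first *plan* a block by following the policy and drawing each state conditionally on a zero rounded cost. The plan ends when the next step is heavy, when the run stops, or when its sum of $h_t+w_t$ reaches $\eta$. This sum is then at most $3\eta$.

Given the plan, let planned step $t$ be the first with a nonzero rounded cost with probability $h_t\prod_{t'<t}(1-h_{t'})$. In that case, redraw its state and rounded cost conditionally on the latter being nonzero, and discard the later planned steps. We call such a block *interrupted*. With the remaining probability, the whole plan is executed. This procedure gives exactly the law of the reference run. Let $Y^*$ be the resulting charge of the block.

There are at most $4H_0/(\varepsilon\theta)$ heavy steps and at most $H_0$ interrupted blocks. At most $(H_0/\varepsilon+1+W)/\eta$ uninterrupted blocks reach the threshold $\eta$. Every other block is followed by a heavy step or by the end of the run. Thus the blocks and heavy steps number at most $H$.

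**Profiles.** For a planned block, let $\tau$ be the sum of its steps' rounded-cost laws, restricted to nonzero outcomes. Let $h\le3\eta$ be its total mass. Choose $Q$ so that
$$|Q\cap U|=\lceil\tau(U)/\zeta\rceil\qquad\text{for every tail }U.$$
This is possible because the tails of each chain are nested. Also $\zeta|Q|\le3\eta+2^{D-1}\zeta\le1$. As the bundle, use the indicator vector of the pairs $(i_t,w_t)$ of the planned light steps. It belongs to $P(z,Q)$.

After we delete a largest member of $Q$ from each chain that it meets, its tail probabilities are at most those of $\tau$. On nonzero outcomes, the law of $Y^*$ lies between $(1-h)\tau$ and $\tau$. Hence the draw $Y$ from $Q$ can be coupled with $Y^*$ so that
$$\Pr[Y\not\le Y^*]\le2^{D-1}\zeta+h^2.$$

After seeing $Y$, the strategy samples the outcome of the block from this coupling. If $Y\le Y^*$, it charges $Y^*$. Otherwise it charges $Y$ and stops, and we continue the reference run only for the analysis.

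The planned hazards total at most $H_0/\varepsilon+1+3\eta H_0\le3H_0/\varepsilon$. The probability that some coupling fails is therefore at most
$$2^DH\zeta+9\eta H_0/\varepsilon=2\varepsilon/W.$$
Counted blocks are executed in full, which proves (a). If no coupling fails, $o$ contains every executed light step except those in interrupted blocks. The omitted caps total at most $3\eta H_0\le\varepsilon$.

**Uniform concentration.** Fix a pair $(M',X')$ as in Lemma 2, and put
$$\gamma(i,s,w)=\mathbb E\,g_{M'}\big((i,s,w)\mid Z(X')\big).$$
Over the light steps of the reference run, the terms
$$\gamma(i_t,s_t,w_t)-\sum_sp_{i_t}(s)\gamma(i_t,s,w_t)$$
are martingale differences bounded in absolute value by the predictable quantities $w_t$. Since $\sum w_t^2\le\bar wW$, their sum exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2\bar wW))$. By (3) and a union bound, with probability at least $1-\varepsilon/W$ this happens for no pair $(M',X')$.

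Suppose that this event holds and that no coupling fails. Let $O$ be the set of triples $(i_t,s_t,w_t)$ of the light steps. For $T\subseteq O$, submodularity shows that $f(M\cup\operatorname{pairs}(T))$ is at least the sum of $\Delta_t$ over the steps in $M$ and $T$. Since $w_t\ge\Delta_t$ on $O$, we get $g_M(O)\ge V$. Therefore
$$V\le G_M(X)+\sum_{e\in O}\mathbb E_Z\,g_M(e\mid Z(X))\le G_M(X)+\langle o,\nabla G_M(X)\rangle+2\varepsilon.$$

The exceptional events have total probability at most $3\varepsilon/W$. On them, $V\le W$ and the expression inside the expectation in (b) is nonnegative. Taking expectations proves (b). ∎

**Lemma 4.** For the value of $\theta$ in Lemma 3, the optimum of P is at least $(1-1/e)\mathrm{OPT}-O(\varepsilon)$.

*Proof.* Consider the finite tree of the strategy in Lemma 3, including its private random choices. A *block node* $u$ is a history in which a block has been planned but its draw has not yet been observed. Let $o_u$ be its bundle and $P_u$ its polytope. We keep this tree and its probabilities, and replace only the bundles.

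For $r=1,\dots,R$, we choose $x_u^r\in\mathcal M_r\cap P_u$ at every block node. On a complete play, put
$$X^r=\delta\sum_{r'\le r}\ \sum_{u\text{ counted}}x_u^{r'}\in\mathcal X_r.$$

**Choosing one bundle.** In round $r$, process the nodes from the root downward. At $u$, let $X'_u$ be $\delta$ times the sum of the round-$r$ bundles at its counted proper ancestors. Define
$$\Gamma_u(x)=\mathbb E\big[\mathbf 1\{u\text{ counts}\}\,\nabla\Psi_{r,M}(X^{r-1}+X'_u+\delta x)\ \big|\ u\big].$$
We claim that some $x_u^r\in\mathcal M_r\cap P_u$ satisfies
$$\langle o_u-x_u^r,\Gamma_u(x_u^r)\rangle\le\varepsilon/H.\tag{4}$$

Draw $m$ independent plays conditionally on $u$. Each gives the scenario $(M,X^{r-1})$ if $u$ counts, and the null scenario otherwise. Run the learner on these scenarios with offset $X'_u$, and call its iterates $x_1,\dots,x_m$. Iterate $x_t$ is independent of scenario $t$. The regret bound and the accuracy of the gradients give
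$$\frac1m\sum_{t=1}^m\mathbb E\langle o_u-x_t,\Gamma_u(x_t)\rangle\le\frac{\varepsilon}{2H}+2\cdot\frac{\varepsilon}{4H}.$$
Hence some iterate, for some list of scenarios, satisfies (4).

This iterate is specified by a request. The requests at the counted ancestors of $u$, followed by this one, form a sequence enumerated in step 4 of the menu construction. The iterate is therefore in $\mathcal M_r$, which proves the claim.

**Progress in one round.** On each play, add the round-$r$ bundles in time order. The partial derivatives of $\Psi_{r,M}$ are nonincreasing. The increase at a counted node $u$ is therefore at least
$$\delta\big\langle x_u^r,\nabla\Psi_{r,M}(X^{r-1}+X'_u+\delta x_u^r)\big\rangle.$$
Take expectations and apply (4). The argument of this gradient is at most $X^r$, and a play has at most $H$ nodes. Thus
$$\mathbb E\big[\Psi_{r,M}(X^r)-\Psi_{r,M}(X^{r-1})\big]\ge\delta\,\mathbb E\langle o,\nabla\Psi_{r,M}(X^r)\rangle-\delta\varepsilon.\tag{5}$$

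Since $\rho$ is convex and $\rho'$ is $1/\varepsilon$-Lipschitz,
$$\delta\rho'(y+\delta)\le\rho(y+\delta)-\rho(y)+\delta^2/\varepsilon.$$
Apply this with $y=X_i^r(v)-r\delta$, integrate over $v\in[0,w]$, and sum over the support of $o$. Lemma 3(a) and $\delta W\le\varepsilon^2$ give
$$\delta\langle o,\nabla\Pi_{(r-1)\delta}(X^r)\rangle\le\Pi_{(r-1)\delta}(X^r)-\Pi_{r\delta}(X^r)+\delta\varepsilon.\tag{6}$$

Write $G^r=\mathbb EG_M(X^r)$ and $\Pi^r=\mathbb E\Pi_{r\delta}(X^r)$. Combining (5), (6) and Lemma 3(b) yields
$$\alpha_r(G^r-G^{r-1})-\Pi^r+\Pi^{r-1}\ge\delta\alpha_r(\mathrm{OPT}-G^r)-11\delta\varepsilon.$$
Because $\alpha_{r+1}=(1+\delta)\alpha_r$, this is equivalent to
$$\alpha_{r+1}G^r-\Pi^r\ge\alpha_rG^{r-1}-\Pi^{r-1}+(\alpha_{r+1}-\alpha_r)\mathrm{OPT}-11\delta\varepsilon.$$
Sum over $r$. We have $G^0\ge0$, $\Pi^0=0$, $\alpha_{R+1}=1$ and $\alpha_1\le1/e+\varepsilon$. Hence
$$G^R-\Pi^R\ge(1-1/e)\mathrm{OPT}-12\varepsilon.\tag{7}$$

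**The payoff.** At node $u$, use the bundle $\delta\sum_rx_u^r$. It belongs to $\mathcal X_R\cap P_u$, so this is a strategy for P. Its counted bundles sum to $X=X^R$.

For each item, remove mass from its smallest caps until its total is at most $1+\varepsilon$. This decreases $G_M$ by at most
$$\sum_i\int_0^\infty(X_i(v)-1-\varepsilon)_+\,dv\le\Pi_1(X).$$
Next remove all mass on the items appearing in $M$, which loses at most $2H\bar w\le\varepsilon$. Finally, multiply the vector by $1-\varepsilon$ and call the result $\tilde X$. Concavity along rays gives
$$G_M(\tilde X)\ge(1-\varepsilon)\big(G_M(X)-\Pi_1(X)-\varepsilon\big).$$

We have $\tilde X_i\le\min\{1,(1-\varepsilon)X_i\}$ and $g_M(S)\le f(M\cup\operatorname{pairs}(S))$. Given any set $A$ of pairs of other items, the pairs of item $i$ in $Z(\tilde X)$ add at most $\tilde X_i\mu_i(A)$ in expectation. A single draw of $i$, included with probability $\tilde X_i$, adds exactly that amount. Making this replacement one item at a time shows that $\operatorname{pay}(M,X)\ge G_M(\tilde X)$. Together with (7), this proves the lemma. ∎

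## 5. Rounding Phase

We now turn a strategy for P into a clock policy. An item may occur in several moves, and observing its cost may reveal information about its utility. We handle repetition with one random threshold per item, and the information leak with a proxy state.

### 5.1. Algorithm Design

Suppose that item $i$ has hazard $h\le\theta'$. The law of $\Phi_i$ given $\hat c_i=0$ is within total variation distance $h$ of $p_i$. After observing $(\Phi_i,\hat c_i)$, we can therefore draw a *proxy state* $\tilde\Phi_i$ such that
$$\tilde\Phi_i\sim p_i,\qquad\tilde\Phi_i\text{ is independent of }\hat c_i,\qquad\Pr[\tilde\Phi_i\ne\Phi_i]\le2\theta'.\tag{8}$$
Use a maximal coupling when $\hat c_i=0$, and a fresh draw otherwise.

For each $j<1/\varepsilon$, we construct the following policy with $\theta=\theta_j$. We then keep the policy that performs best in simulation.

**Algorithm 1.**

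1. Build the menu. Estimate all payoffs of P to within $\varepsilon$, and solve P by backward induction.
2. Draw independent uniform thresholds $\omega_i\in[0,1]$. For a bundle move $(Q,x)$ whose earlier counted bundles sum to $X$, define
$$S=\{i:(1-\varepsilon)X_i\le\omega_i<(1-\varepsilon)(X_i+x_i)\}.$$
Stop unless every bundle move in the strategy satisfies
$$\sum_{i\in S}\Pr[\hat c_i\in U]\le\zeta|Q\cap U|\qquad\text{for every tail }U.\tag{9}$$
3. Follow the strategy.
   * For a single move on a new item $i$, select it, set $\tilde\Phi_i=\Phi_i$ and charge its rounded cost. If $i$ was selected earlier, report $\tilde\Phi_i$, round the cost of that state and idle with this charge.
   * For a bundle move, visit the items of $S$ in order until a nonzero rounded cost appears. Select each new item and draw its proxy state. For an item selected earlier, simulate a fresh rounded cost. Let $Y_0$ be the first nonzero rounded cost, or $0$ if there is none. Using (9) and the coupling of Section 4.1, draw $Y\ge Y_0$ with the law of a draw from $Q$. Apply the charge $a\ge Y$ chosen by the strategy. Attach it to the selection that produced $Y_0$, or idle if there was no such selection.
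4. Execute this clock policy through the conversion in Lemma 1(b).

### 5.2. Performance Analysis

**Lemma 5.** If a strategy for P has expected payoff $V$, then steps 2 and 3 give a clock policy with expected utility at least $(1-\varepsilon)V-\varepsilon$.

*Proof.* The clock does not change within a bundle move until its final charge. Hence all selections are admissible.

We first bound the probability that (9) fails. If $|Q\cap U|=0$, then (2) forces the left side of (9) to be zero. Otherwise, the left side is a sum of independent variables in $[0,\theta']$, with mean at most $(1-\varepsilon)\zeta|Q\cap U|$. It exceeds the right side with probability at most $\exp(-\varepsilon^2\zeta/(6\theta'))$.

There are at most $e^\ell$ moves and at most $2^{D+J}$ nonempty tails per move. By (3), the check fails with probability at most $\varepsilon/(\kappa n)$. Every realized utility is at most $\kappa n$, so this event costs at most $\varepsilon$.

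Fix thresholds that pass the check. By (8), we may equivalently draw all proxy states independently in advance, and draw the rounded costs within bundle moves independently of them. The sequence of moves and outcomes then has exactly the law of P, whatever the thresholds are. Given that sequence, the proxy states of items outside $M$ remain independent with their prior laws.

In a counted move, every item of $S$ has been selected by the end of the move. At termination, the selected items therefore include those of $M$ and every $i$ with $\omega_i<(1-\varepsilon)X_i$. Averaging over the thresholds shows that the expected utility under the proxy states is at least $V-\varepsilon$.

Finally, let $\tilde\Delta_t$ be the marginal utility of the $t$-th selection under the proxy states. By submodularity, the true utility is at least the sum of $\tilde\Delta_t$ over the selections whose two states agree. Assumption 1 and (8) give
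$$\mathbb E\big[\tilde\Delta_t\mathbf 1\{\text{the states disagree}\}\mid\text{past}\big]\le2\theta'\kappa\,\mathbb E[\tilde\Delta_t\mid\text{past}].$$
Since $2\theta'\kappa\le\varepsilon$, summing over $t$ proves the lemma. ∎

**Theorem 1.** Fix $\varepsilon>0$, $\kappa\ge1$ and $D$. Under Assumption 1, a randomized algorithm running in time $\exp(\Lambda^{O(1)})$ produces a policy that is feasible in every realization and has expected utility at least
$$(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
No algorithm with such a running time guarantees a constant ratio greater than $1-1/e$ in the value-oracle model.

*Proof.* Lemmas 4, 5 and 1(b) give expected utility at least $(1-1/e)\mathrm{OPT}-O(\varepsilon)$ for one of the tested values of $j$. Estimation errors and their failure probabilities cost another $O(\varepsilon)$. Since $\mathrm{OPT}\ge1/2$, rescaling $\varepsilon$ gives the stated ratio.

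For every tested $j$, Lemma 2 bounds the menu construction and the tree of P by $\exp(\Lambda^{O(1)})$. Payoffs are expectations of variables in $[0,\kappa n]$, and normalized gradients are expectations of variables in $[-1,1]$. By (S), all the required estimates can be computed within the same bound.

Beating $1-1/e$ by a constant requires exponentially many value queries even for deterministic items under a cardinality constraint (Nemhauser and Wolsey 1978, Vondrák 2013). Those instances have $\kappa=1$ and $C\le n$. ∎

### 5.3. Discussion on $\kappa$: Arbitrary Distributions

Assumption 1 is essential to the concentration step of Lemma 3. Without it, an optimal policy may react to rare states of very large utility. The clock still gives a guarantee in that case.

**Theorem 2.** Fix $\varepsilon>0$ and $D$. For arbitrary state distributions and $D$ state-dependent budgets, there is a feasible policy that runs in time $\exp(O(\Lambda^3))$ and has expected utility at least $(1/2-\varepsilon)\mathrm{OPT}$.

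*Proof.* Consider clock policies that charge exactly the rounded cost of each selection, and may also idle. Let $V^*(A,z)$ be the optimal additional utility of such a policy, given observations $A$ and clock $z$. By Lemma 1(a), its initial value is at least $\mathrm{OPT}-\varepsilon$.

Submodularity implies that $V^*$ is nonincreasing in $A$. For every unselected item $i$, we also have
$$V^*(A,z)\le\mu_i(A)+\sum_sp_i(s)V^*(A+(i,s),z).\tag{10}$$
Indeed, a policy that is given $(i,s)$ for free can imitate the optimal policy. When that policy requests $i$, it reports $s$ and idles with the corresponding rounded cost.

An *action* is an admissible new item or an idle step with a nonzero charge. Write $\mu$ for its expected marginal utility, $h$ for its probability of a nonzero charge $a$, and $(A',z')$ for the next position. An idle step has $\mu=0$ and $h=1$. By (10) and monotonicity, every action satisfies
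$$(1-h)V^*(A,z)\le\mu+\mathbb E\big[\mathbf 1\{a=0\}V^*(A',z)\big].\tag{11}$$

We define our policy recursively, and write $V$ for its expected additional utility. It stops when the clock expires. If an action with $h=0$ exists, it takes one. Otherwise, it simulates itself from every position reachable by one action with a nonzero charge, obtaining estimates $\tilde V$. It then takes an action that maximizes
$$\frac{\mu/2+\mathbb E[\mathbf 1\{a\ne0\}\tilde V(A',z')]}{h}.\tag{12}$$

Put $\xi=\varepsilon/(3(n+H_0))$. We use enough simulations that, at each decision, all estimates are within $\xi$ of $V$ with probability at least $1-\xi/n$. Polynomially many suffice, because each simulation reports a sum of expected marginals, which lies in $[0,n]$.

Let $q$ be the number of unselected items plus $\sum_k(LJ-N_k)$. Every action decreases $q$. We prove by induction on $q$ that
$$V(A,z)\ge V^*(A,z)/2-3q\xi.\tag{13}$$
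This is immediate for an expired clock. If the policy takes an action with $h=0$, it follows from (11) and the induction hypothesis.

In the remaining case, suppose that the estimates are accurate. Let $\lambda\ge0$ be the maximum in (12), and put $e=3(q-1)\xi$. By induction, every action satisfies
$$\mu+\mathbb E\big[\mathbf 1\{a\ne0\}V^*(A',z')\big]\le2h(\lambda+e+\xi).$$
Follow an optimal clock policy until its first nonzero charge. Additional observations can only decrease the left side of this inequality. The expected sum of the hazards of its actions is the probability that such a charge occurs, which is at most $1$. Therefore
$$V^*(A,z)\le2(\lambda+e+\xi).$$

For the chosen action, induction and (11) now bound the additional utility from below by
$$h(\lambda-\xi)+\frac\mu2+\mathbb E\Big[\mathbf 1\{a=0\}\Big(\frac{V^*(A',z)}2-e\Big)\Big]\ge\frac{V^*(A,z)}2-e-2\xi.$$
Inaccurate estimates cost at most another $\xi$, since $V^*\le n$. This proves (13).

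Initially $q=n+H_0$, so the clock policy earns at least $\mathrm{OPT}/2-O(\varepsilon)$. Apply Lemma 1(b) and rescale $\varepsilon$. Each nested simulation begins after a further nonzero charge. The recursion therefore has depth at most $H_0=O(\Lambda^2)$ and branching $\exp(O(\Lambda))$, which gives the running time. ∎

Three questions remain open. We do not know whether $1-1/e-\varepsilon$ is attainable in this running time without the bound on $\kappa$, whether the running time can be made pseudo-polynomial, or what the optimal ratio is for a general matroid outer constraint.
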